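\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bP}{\overline{\Pi}_n}

\begin{document}

\begin{center}
{\bf\large Posterior convergence rates without the iid structure:\\ a short proof by H\"older's inequality}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Xing \cite{x} proved a general theorem on almost sure posterior convergence rates for dependent observations, under a prior-dependent integration condition. We obtain this theorem, with a weaker entropy hypothesis, from a single H\"older inequality for the expected posterior mass of a set. No tail probability is estimated, and no event on which the denominator of the posterior is large has to be introduced. The same inequality, with a one-step recursion for Hellinger affinities, gives a short proof of Xing's theorem for Markov chains. That theorem was stated for all entropy exponents $0<\alpha<1/2$. We prove it for $\alpha\ge 1/34$, show that it is false for every smaller $\alpha$, and give a corrected constant valid in the whole range.
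\end{abstract}

\section{Introduction}

This note gives a short proof of the main theorem of Xing \cite{x}. For each $n$ we observe $X^{(n)}$, whose law $P^{(n)}_\theta$, $\theta\in\Theta$, has a density $p^{(n)}_\theta$ with respect to a $\sigma$-finite measure. Let $\theta_0$ be the true parameter and $R_\theta=(p^{(n)}_\theta/p^{(n)}_{\theta_0})(X^{(n)})$ the likelihood ratio. A prior $\Pi_n$ on $\Theta$ has the posterior
$$\Pi_n(A\,|\,X^{(n)})=\frac{L_n(A)}{L_n(\Theta)},\qquad L_n(A)=\int_A R_\theta\,\Pi_n(d\theta).$$
The question is when the posterior mass at distance at least $r\varepsilon_n$ from $\theta_0$ tends to zero almost surely, for a large constant $r$.

The usual argument first shows that $L_n(\Theta)$ exceeds a suitable threshold outside an event of small probability. It then bounds the numerator, either by tests, as in Ghosal, Ghosh and van der Vaart \cite{ggv} and Ghosal and van der Vaart \cite{gv}, or by fractional moments, as in Walker \cite{w} and Walker, Lijoi and Pr\"unster \cite{wlp}. Separate denominator estimates also occur in the later work of Martin and Hong \cite{mh} and Mildner \cite{m}. The proof in \cite{x}, the only one of that theorem known to us, is of this kind. It uses a tail bound for the denominator, a lemma on sums of fractional moments over shells, and tail bounds for the posterior, with the Borel--Cantelli lemma applied to both. The argument is then run again with new thresholds to include the complement of the sieve.

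We work instead with the expected posterior, which is a nonrandom measure. Proposition \ref{p:holder} bounds its value on any set by a moment of the numerator. Exponent $\alpha$ handles the shells and exponent $1$ handles the complement of the sieve, after which it only remains to add up numbers. For Markov chains we also dispense with the splitting into even and odd times and with the iterated H\"older inequalities of \cite{x}. No result from the literature is used in the proofs.

Several ingredients are borrowed. Identity (\ref{e:id}) and the use of Jensen's inequality for a negative moment of the denominator come from Xing \cite{x0,x}, and related neighborhoods of $\theta_0$ appear in Shen and Wasserman \cite{sw}. Bounding a posterior probability by a power of itself is familiar from the approach of \cite{w,wlp}, and shells are classical. Other ways of avoiding a threshold for the denominator are known: the information inequality (Zhang \cite{z}, Kruijer and van der Vaart \cite{kv}) and a change of measure to a local mixture (Le Cam \cite{lc}, Birg\'e \cite{b}, Kleijn \cite{k}). Baraud \cite{ba} bounds the expected reciprocal of a normalizing constant for his Bayes-like posteriors. Proposition \ref{p:holder} is a form of the reverse H\"older inequality, and our point is that it suffices for the theorem of \cite{x}, constants included.

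Section 2 states the inequality and the main theorem. Section 3 treats Markov chains, and Section 4 gives the example that determines the admissible range of $\alpha$ there. Proofs are in the Appendix.

We write $\E$ for expectation under $\theta_0$, and
$$t_n=n\varepsilon_n^2,\qquad \bP(A)=\E\,\Pi_n(A\,|\,X^{(n)}).$$
Almost sure statements hold for every joint law of the $X^{(n)}$ with marginals $P_{\theta_0}^{(n)}$, including the product law used in \cite{x}. All sets and functions are assumed measurable, and $0/0=0$.

\section{The general convergence rate theorem}

For a semimetric $e$ on $\Theta$, the Hausdorff $\alpha$-constant \cite{xr,x} of $A\subset\Theta$ is
$$C(\delta,A,\alpha,e)=\inf\sum_i\Pi_n(B_i)^\alpha ,$$
where the infimum is over finite or countable coverings of $A$ by sets $B_i$, each contained in an $e$-ball of radius at most $\delta$. It increases with $A$ and decreases with $\delta$, and Theorem \ref{t:main} uses no other property of it. Let $d_n$ and $e_n$ be semimetrics on $\Theta$. The following integration condition is Assumption 2 of \cite{x}.

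\begin{ass}\label{a:int}
There are $0<\alpha<1$, $K_1,K_2>0$ and $K_3\ge0$ such that, once $n$ is large enough,
$$\E\,L_n(A)^\alpha\le K_1e^{-K_2n\varepsilon^2}\,C(\varepsilon,A,\alpha,e_n)^{K_3}$$
for all $\varepsilon>0$ and all $A\subset\{\theta:\,d_n(\theta,\theta_0)>\varepsilon\}$.
\end{ass}

Prior concentration is measured by Xing's modified Hellinger distance and its neighborhoods,
$$H_*(f,g)^2=\int(\sqrt f-\sqrt g)^2\Big(\tfrac23\sqrt{f/g}+\tfrac13\Big),$$
$$W_n=\Big\{\theta:\,H_*(p^{(n)}_{\theta_0},p^{(n)}_\theta)^2\le\tfrac23\big(e^{3t_n/2}-1\big)\Big\}.$$
The integrand equals $\frac23f^{3/2}g^{-1/2}-f+\frac13g$. Hence, for densities $f$ and $g$,
\begin{equation}\label{e:id}
1+\tfrac32H_*(f,g)^2=\int f^{3/2}g^{-1/2},
\end{equation}
and so $W_n=\{\theta:\,(\E R_\theta^{-1/2})^2\le e^{3t_n}\}$. Thus $W_n$ satisfies the moment condition of the next proposition with $k=2$ and $M=e^{3t_n}$.

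\begin{prop}\label{p:holder}
Let $k,M>0$, and let $W\subset\Theta$ be a set of positive prior mass on which $(\E R_\theta^{-1/k})^k\le M$. Then for all $A\subset\Theta$ and $0<s\le1$,
$$\bP(A)^{1+ks}\le\Big(\frac{M}{\Pi_n(W)}\Big)^{s}\,\E\,L_n(A)^s .$$
\end{prop}

Given sets $\Theta_n\subset\Theta$, put $S_{n,j}=\{\theta\in\Theta_n:\,j\varepsilon_n<d_n(\theta,\theta_0)\le2j\varepsilon_n\}$.

\begin{thm}\label{t:main}
Let Assumption \ref{a:int} hold, and let $\varepsilon_n>0$ satisfy $t_n\ge c_0\log n$ for some $c_0>0$ and all large $n$. Assume that for some $c_1<4K_2$ and all large integers $j$ and $n$,
\begin{equation}\label{e:ent}
C(j\varepsilon_n,S_{n,j},\alpha,e_n)^{K_3}\le e^{c_1j^2t_n}\,\Pi_n(W_n)^\alpha .
\end{equation}

{\rm(a)} For every large $r$,
$$\Pi_n\big(\theta\in\Theta_n:\,d_n(\theta,\theta_0)\ge r\varepsilon_n\,\big|\,X^{(n)}\big)\longrightarrow0\quad\text{almost surely.}$$

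{\rm(b)} Assume also that for some $c_2>1/c_0$ the numbers
$$u_n=e^{(3+2c_2)t_n}\,\Pi_n(\Theta\setminus\Theta_n)\big/\Pi_n(W_n)$$
have a finite sum. Then there is $b>0$ such that for every large $r$,
$$e^{bt_n}\,\Pi_n\big(\theta\in\Theta:\,d_n(\theta,\theta_0)\ge r\varepsilon_n\,\big|\,X^{(n)}\big)\longrightarrow0\quad\text{almost surely.}$$
In particular, almost surely this posterior mass is at most $e^{-bn\varepsilon_n^2}$ for all large $n$.
\end{thm}

Theorem 1 of \cite{x} is the case $c_1<K_2$. We gain the factor $4$ because the shells $S_{n,j}$ overlap, so that only the outer rim of each is needed.

\section{A special case: Markov chains}

Let $X^{(n)}=(X_0,\dots,X_n)$ be a Markov chain with initial density $q_\theta$ and transition density $p_\theta(y|x)$ with respect to a $\sigma$-finite measure $\mu$. It need not be stationary. As in \cite{x}, assume that there are a finite measure $d\nu=\psi\,d\mu$ and constants $0<a_0\le a_1$, $a_1\ge1$, with
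\begin{equation}\label{e:two}
a_0\psi(y)\le p_\theta(y|x)\le a_1\psi(y)\qquad\text{for all }\theta,x,y.
\end{equation}
Let $H(f,g)^2=\int(\sqrt f-\sqrt g)^2d\mu$. For transition densities, $H^2$ and $H_*^2$ are computed for each fixed $x$ and then integrated against $d\nu(x)$. In this section
$$d_n(\theta,\theta')=d(\theta,\theta')=H(p_\theta,p_{\theta'}),$$
$$W_n^1=\Big\{\theta:\,H_*(p_{\theta_0},p_\theta)^2+\tfrac1nH_*(q_{\theta_0},q_\theta)^2\le\varepsilon_n^2\Big\}.$$
The two moments in Proposition \ref{p:holder} can be bounded as follows.

\begin{prop}\label{p:markov}
Assume {\rm(\ref{e:two})}.

{\rm(a)} If $\theta\in W_n^1$, then $(\E R_\theta^{-1/4})^4\le(a_1/a_0)\,e^{3a_1t_n}$.

{\rm(b)} Let $B\subset\{\theta:\,d(\theta,\theta_0)\ge\varepsilon\}$ have $d$-diameter at most $\eta$, and suppose that $\Delta=\sqrt{a_0}\,\varepsilon-\sqrt{a_1}\,\eta\ge0$. Then for $0<\alpha\le1/2$,
$$\E\,L_n(B)^\alpha\le e^{-\alpha(n-1)\Delta^2}\,\Pi_n(B)^\alpha .$$
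\end{prop}

Part (b) is a Markov analogue of Le Cam's bound for the affinity of mixtures of product measures \cite{lc}. The use of predictive densities in its proof goes back to Walker \cite{w}, and the estimate (\ref{e:pred}) for them is Xing's \cite{x}. The recursion (\ref{e:rec}) replaces the rest of the argument in \cite{x}.

\begin{thm}\label{t:markov}
Assume {\rm(\ref{e:two})}. Let $0<\alpha\le1/2$ and $0<\delta<\sqrt{a_0/a_1}$, and let $\varepsilon_n>0$ satisfy $t_n\ge c_0\log n$ for some $c_0>0$ and all large $n$. Let
\begin{equation}\label{e:c1}
c_1<4\alpha\big(\sqrt{a_0}-\sqrt{a_1}\,\delta\big)^2
\end{equation}
and $c_2>1/c_0$. Assume that
$$C(\delta j\varepsilon_n,S_{n,j},\alpha,d)\le e^{c_1j^2t_n}\,\Pi_n(W_n^1)^\alpha$$
for all large integers $j$ and $n$, and that the numbers
$$v_n=e^{(3a_1+4c_2)t_n}\,\Pi_n(\Theta\setminus\Theta_n)\big/\Pi_n(W_n^1)$$
have a finite sum. Then the conclusion of Theorem \ref{t:main}{\rm(b)} holds.
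\end{thm}

Theorem 6 of \cite{x} asserts the bound $e^{-bn\varepsilon_n^2}$ for $0<\alpha<1/2$ and $0<\delta<\frac12\sqrt{a_0/a_1}$, with (\ref{e:c1}) replaced by
\begin{equation}\label{e:c1x}
c_1<\tfrac14\big(\tfrac12-\alpha\big)\big(\sqrt{a_0}-2\sqrt{a_1}\,\delta\big)^2 .
\end{equation}
If $\alpha\ge1/34$, then $\frac14(\frac12-\alpha)\le4\alpha$, so (\ref{e:c1x}) implies (\ref{e:c1}) and that theorem follows from ours. This includes the value $\alpha=1/4$ used for Corollary 5 of \cite{x}. For $\alpha<1/34$ the statement in \cite{x} is false, as we now show.

\section{An example}

Fix $0<\alpha<1/34$ and let $\Theta_n=\Theta=\{\theta_0,\theta_1\}$. Let the $X_i$ be independent Bernoulli variables, with success probability $\delta^2$ under $\theta_0$ and $\delta$ under $\theta_1$. Let $\nu$ be the law of $X_0$ under $\theta_0$. Then (\ref{e:two}) holds with $a_0=1/(1+\delta)$ and $a_1=1/\delta$, and $\delta<\frac12\sqrt{a_0/a_1}$ when $\delta$ is small. The squared distance and the Kullback--Leibler divergence of one observation are
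$$D^2=d(\theta_1,\theta_0)^2=(\sqrt\delta-\delta)^2+\big(\sqrt{1-\delta}-\sqrt{1-\delta^2}\big)^2,$$
$$K=(1-\delta^2)\log(1+\delta)+\delta^2\log\delta .$$
As $\delta\to0$ we have $K/D^2\to1$, while the right side of (\ref{e:c1x}) tends to $\frac14(\frac12-\alpha)>4\alpha$. We can therefore fix a small $\delta$ and some $\lambda>K$ such that $c_1=4\alpha\lambda/D^2$ satisfies (\ref{e:c1x}).

Take $\Pi_n(\{\theta_0\})=e^{-\lambda n}$ and $\varepsilon_n=n^{-1/4}$. If $S_{n,j}$ is nonempty, then $S_{n,j}=\{\theta_1\}$ and $2j\varepsilon_n\ge D$, whence
$$e^{c_1j^2t_n}\,\Pi_n(W_n^1)^\alpha\ge e^{c_1nD^2/4-\alpha\lambda n}=1\ge C(\delta j\varepsilon_n,S_{n,j},\alpha,d).$$
Also $v_n=0$. So all hypotheses of Theorem 6 of \cite{x} hold. By the law of large numbers, however,
$$\frac1n\log\frac{\Pi_n(\{\theta_1\}\,|\,X^{(n)})}{\Pi_n(\{\theta_0\}\,|\,X^{(n)})}\longrightarrow\lambda-K>0$$
in probability, and the posterior concentrates at $\theta_1$.

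The gap lies in the proof of Proposition 5 of \cite{x}, which selects an integer $m\ge0$ with $2^m<4\alpha/(1-2\alpha)$. There is none when $\alpha\le1/6$. Theorem 1 of \cite{x} does not depend on that proposition.

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{p:holder}]
Put $w=\Pi_n(W)$. By convexity of $x\mapsto x^{-1/k}$,
$$\E\big(L_n(W)/w\big)^{-1/k}\le\frac1w\int_W\E R_\theta^{-1/k}\,\Pi_n(d\theta)\le M^{1/k}.$$
The number $\Pi_n(A\,|\,X^{(n)})$ is at most $1$ and at most $L_n(A)/L_n(W)$, so
$$\Pi_n(A\,|\,X^{(n)})\le\Big(\frac{L_n(A)}{L_n(W)}\Big)^{\frac s{1+ks}}
=\big(L_n(A)^s\big)^{\frac1{1+ks}}\big(L_n(W)^{-1/k}\big)^{\frac{ks}{1+ks}} .$$
H\"older's inequality now gives
$$\bP(A)^{1+ks}\le\E L_n(A)^s\,\big(\E L_n(W)^{-1/k}\big)^{ks}\le(M/w)^s\,\E L_n(A)^s ,$$
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $n$ be large, so that in particular $t_n\ge1$. For $j\ge2$ the set
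$$T_j=\{\theta\in\Theta_n:\,2(j-1)\varepsilon_n<d_n(\theta,\theta_0)\le2j\varepsilon_n\}$$
lies in $S_{n,j}$. Assumption \ref{a:int} with $\varepsilon=2(j-1)\varepsilon_n\ge j\varepsilon_n$, the monotonicity of $C$ and (\ref{e:ent}) give, for large $j$,
$$\E L_n(T_j)^\alpha\le K_1e^{(c_1j^2-4K_2(j-1)^2)t_n}\,\Pi_n(W_n)^\alpha .$$
Also $\E L_n(\Theta\setminus\Theta_n)\le\Pi_n(\Theta\setminus\Theta_n)$, because $\E R_\theta\le1$. Proposition \ref{p:holder} with $W=W_n$, $k=2$ and $M=e^{3t_n}$ gives, for $s=\alpha$ and (in case (b)) for $s=1$,
\begin{align}
\bP(T_j)^{1+2\alpha}&\le K_1e^{(3\alpha+c_1j^2-4K_2(j-1)^2)t_n},\label{e:rim}\\
\bP(\Theta\setminus\Theta_n)^3&\le u_ne^{-2c_2t_n}.\label{e:out}
\end{align}
(If $\Pi_n(W_n)=0$, the hypotheses make the corresponding numerators $L_n(\cdot)$ vanish almost surely, and both bounds are trivial.)

Since $c_1<4K_2$, (\ref{e:rim}) yields $\bP(T_j)\le e^{-jt_n}$ for all $j$ beyond a bound independent of $n$. Adding over $j\ge r/2$, we get for large $r$
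\begin{equation}\label{e:in}
\bP\big(\theta\in\Theta_n:\,d_n(\theta,\theta_0)\ge r\varepsilon_n\big)\le2e^{-rt_n/2}.
\end{equation}
This is summable in $n$ when $r>2/c_0$. Nonnegative random variables with summable expectations have an almost surely finite sum, and hence tend to zero almost surely. This proves (a).

For (b), choose $1/c_0<c<c_2$ and put $b=\frac23(c_2-c)$. By (\ref{e:out}),
$$e^{bt_n}\,\bP(\Theta\setminus\Theta_n)\le u_n^{1/3}\big(e^{-ct_n}\big)^{2/3}\le u_n+e^{-ct_n}.$$
Together with (\ref{e:in}) this gives, for large $r\ge2(b+c)$,
$$e^{bt_n}\,\bP\big(\theta\in\Theta:\,d_n(\theta,\theta_0)\ge r\varepsilon_n\big)\le u_n+3n^{-cc_0},$$
which is again summable.
\end{proof}

The proof of the main theorem is now finished. The rest of the Appendix concerns Markov chains only.

\begin{proof}[Proof of Proposition \ref{p:markov}]
(a) Put $Z=\prod_{i=0}^{n-1}h(X_i)$, where by (\ref{e:id})
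$$h(x):=\int\frac{p_{\theta_0}(y|x)^{3/2}}{p_\theta(y|x)^{1/2}}\,d\mu(y)=1+\tfrac32H_*\big(p_{\theta_0}(\cdot|x),p_\theta(\cdot|x)\big)^2 .$$
Integrating out $X_n,\dots,X_0$ in turn gives
$$\E\big(R_\theta^{-1/2}/Z\big)=1+\tfrac32H_*(q_{\theta_0},q_\theta)^2 .$$
By (\ref{e:two}) we have $h(X_0)\le\sqrt{a_1/a_0}$ and, for $i\ge1$,
$$\E\big(h(X_i)\,\big|\,X_0,\dots,X_{i-1}\big)\le1+\tfrac32a_1H_*(p_{\theta_0},p_\theta)^2 .$$
The Cauchy--Schwarz inequality and $1+x\le e^x$ therefore give
\begin{align*}
\big(\E R_\theta^{-1/4}\big)^2&\le\E\big(R_\theta^{-1/2}/Z\big)\,\E Z\\
&\le\sqrt{a_1/a_0}\,\exp\Big(\tfrac32H_*(q_{\theta_0},q_\theta)^2+\tfrac32a_1nH_*(p_{\theta_0},p_\theta)^2\Big).
\end{align*}
As $a_1\ge1$, the exponent is at most $\frac32a_1t_n$ on $W_n^1$.

(b) We may assume $\Pi_n(B)>0$. Let $\pi$ be $\Pi_n$ conditioned on $B$, and fix $\theta_1\in B$. Define the mixture density of $(X_0,\dots,X_i)$ and its affinity with the true density by
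$$m_i=\int p_\theta^{(i)}\,\pi(d\theta),\qquad f_i=\sqrt{m_i\,p_{\theta_0}^{(i)}},\qquad\rho_i=\int f_i\,d\mu^{i+1}.$$
By the Cauchy--Schwarz inequality in the last coordinate, $1\ge\rho_0\ge\rho_1\ge\cdots$.

Fix $i\ge1$ and a past $z=(x_0,\dots,x_{i-1})$ with $m_{i-1}(z)>0$. For $\psi(x)>0$, the predictive density
$$g_z(y|x)=m_{i+1}(z,x,y)/m_i(z,x)$$
is a mixture of the $p_\theta(y|x)$. By (\ref{e:two}) its mixing density with respect to $\pi$ satisfies
$$\frac{p_\theta^{(i)}(z,x)}{m_i(z,x)}\le\frac{a_1}{a_0}\,\frac{p_\theta^{(i-1)}(z)}{m_{i-1}(z)} .$$
The right side does not involve $x$ and has $\pi$-integral $a_1/a_0$. Convexity of the squared Hellinger distance, followed by integration against $d\nu(x)$, thus gives $H(g_z,p_{\theta_1})^2\le(a_1/a_0)\eta^2$. By the triangle inequality,
\begin{equation}\label{e:pred}
\sqrt{a_0}\,H(g_z,p_{\theta_0})\ge\Delta .
\end{equation}
Moreover $f_{i+1}(z,x,y)=f_i(z,x)\sqrt{g_z(y|x)p_{\theta_0}(y|x)}$, and $f_i(z,x)\ge a_0\psi(x)f_{i-1}(z)$ by (\ref{e:two}). Hence
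\begin{equation}\label{e:rec}
\begin{split}
2(\rho_i-\rho_{i+1})&=\iint f_i(z,x)\,H\big(g_z(\cdot|x),p_{\theta_0}(\cdot|x)\big)^2\,d\mu(x)\,d\mu^i(z)\\
&\ge\int f_{i-1}(z)\,a_0H(g_z,p_{\theta_0})^2\,d\mu^i(z)\ge\Delta^2\rho_{i-1}\ge\Delta^2\rho_i .
\end{split}
\end{equation}
So $\rho_{i+1}\le e^{-\Delta^2/2}\rho_i$ for $i\ge1$, and $\rho_n\le e^{-(n-1)\Delta^2/2}$. Finally $\rho_n=\E\,(L_n(B)/\Pi_n(B))^{1/2}$, and Jensen's inequality gives $\E\,(L_n(B)/\Pi_n(B))^\alpha\le\rho_n^{2\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:markov}]
Choose $\kappa>0$ such that $c_1+\kappa$ still satisfies (\ref{e:c1}), and let $T_j$ be as above. Take any covering $(B_i)$ admitted in the definition of $C(\delta j\varepsilon_n,S_{n,j},\alpha,d)$. Apply Proposition \ref{p:markov}(b) to each $B_i\cap T_j$, with $\varepsilon=2(j-1)\varepsilon_n$ and $\eta=2\delta j\varepsilon_n$. For large $j$ and $n$ we have $\Delta\ge0$ and $\alpha(n-1)\Delta^2\ge(c_1+\kappa)j^2t_n$. Since $L_n(T_j)^\alpha\le\sum_iL_n(B_i\cap T_j)^\alpha$, taking the infimum over coverings gives
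$$\E L_n(T_j)^\alpha\le e^{-\kappa j^2t_n}\,\Pi_n(W_n^1)^\alpha .$$
By Proposition \ref{p:markov}(a) we may use Proposition \ref{p:holder} with $W=W_n^1$, $k=4$ and $M=(a_1/a_0)e^{3a_1t_n}$, the case $\Pi_n(W_n^1)=0$ being trivial as before. In place of (\ref{e:rim}) and (\ref{e:out}) we obtain
$$\bP(T_j)^{1+4\alpha}\le\Big(\frac{a_1}{a_0}\Big)^\alpha e^{(3a_1\alpha-\kappa j^2)t_n},\qquad
\bP(\Theta\setminus\Theta_n)^5\le\frac{a_1}{a_0}\,v_ne^{-4c_2t_n}.$$
The first bound again gives (\ref{e:in}). With $1/c_0<c<c_2$ and $b=\frac45(c_2-c)$, the second gives $e^{bt_n}\bP(\Theta\setminus\Theta_n)\le(a_1/a_0)v_n+e^{-ct_n}$. Thus for large $r$ and $n$,
$$e^{bt_n}\,\bP\big(\theta\in\Theta:\,d(\theta,\theta_0)\ge r\varepsilon_n\big)\le(a_1/a_0)v_n+3n^{-cc_0},$$
which is summable.
\end{proof}

\end{document}
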